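# An Inexact-Gradient Proof of Label Recovery for Self-Labeling Refinement

Claude

*Autonomous unpublished manuscript*

## Abstract

Self-labeling refinery (SLR) trains a network on a mixture of the given labels and the network's own predictions. The main theorem of Zhou, Xiong, Yuan and Hoi states that, on clustered data with corrupted labels, SLR recovers the true labels and teaches a one-hidden-layer network to classify every point near a cluster center. Their proof couples two training trajectories through a spectral decomposition of the residual. We give a short proof that follows a single trajectory. An SLR step is an inexact gradient step on one fixed loss, which fits the mean observed label of each cluster at its center. One descent inequality then controls both this loss and the distance from initialization. The proof needs a smaller width and no regularity of the mixing schedule. The printed theorem is false without amendments concerning the training time, one threshold, and mixing weights near one. We prove all its conclusions with these amendments, and give a counterexample for each.

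## 1 Introduction

Contrastive learning relies on automatically assigned labels, which can be wrong. Zhou et al. [1] proposed to improve them by mixing the label of each crop with the network's prediction on a second crop of the same image, called its positive. They analyze this rule in the corrupted-cluster model of Li, Soltanolkotabi and Oymak [2]. Their main result, [1, Theorem 2], bounds the errors of the refined labels and of the network, and gives exact recovery when the corruption and the cluster radius are small.

**Motivation.** The proof in [1], which adapts [2], is the only one we know. It splits the residual between a signal subspace and a noise subspace, and follows both parts while the target labels move. It applies this analysis to an auxiliary run in which every crop is replaced by its center. A further joint induction compares that run with the real one. We show that the subspaces, the moving target and the auxiliary run can all be removed.

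**Contributions.** Our first contribution is the short proof. We write SLR as inexact gradient descent on a loss with one term per cluster (Section 2). Label corruption moves each target of this loss by at most twice the corruption rate, and the gradient error is proportional to the cluster radius. A deterministic descent bound (Theorem 1) and two lemmas then give label recovery (Theorem 2). The only results we import are four textbook concentration inequalities.

Our second contribution is to correct the statement. Corollary 1 derives every conclusion of [1, Theorem 2] with the same width, radius and step-size conditions, error bound and probability, subject to four amendments. Proposition 1 shows that none of the amendments can be omitted.

**Other Related Work.** Mixing labels with predictions goes back at least to Reed et al. [3]. The data model, and the observation that averaging over a cluster suppresses corruption, come from [2]. Dong et al. [4] build on the Jacobian estimates of [2] to analyze a different rule, with a nonlinear label map. Controlling a Gram matrix at initialization and keeping the iterates nearby is a standard strategy; see Du et al. [5].

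Our optimization argument uses the Polyak–Łojasiewicz (PL) inequality [6]. The inexact descent inequality and its error floor are known, and appear in Stonyakin, Kuruzov and Polyak [7]. They also bound the distance from initialization, with an extra condition-number factor. We avoid that factor by smoothing the potential function that Oymak and Soltanolkotabi [8] use for exact gradients. What we add is the reduction of SLR to this setting.

## 2 Inspiration: An Inexact-Gradient Analysis of SLR

We first recall the model of [1], and then rewrite its update.

**Review of SLR.** For $z\in\mathbb R^n$ write $\|z\|_n=\|z\|/\sqrt n$. The norm $\|\cdot\|$ is Euclidean for vectors and spectral for matrices. We take $K\ge2$ and $0<\rho\le1$.

**Definition 1** ($(\rho,\varepsilon,\delta)$-corrupted dataset). The class labels lie in $[-1,1]$ and are pairwise at least $\delta$ apart. There are unit *centers* $c_1,\dots,c_K\in\mathbb R^d$, with true class labels $y^*(c_\ell)$, and unit *crops* $x_1,\dots,x_n$. Each crop $x_i$ belongs to a center $x_i^\circ$ with $\|x_i-x_i^\circ\|\le\varepsilon$, and has true label $y_i^*=y^*(x_i^\circ)$. Center $c_\ell$ has $n_\ell$ crops, where $0<c_{\rm low}n/K\le n_\ell\le c_{\rm up}n/K$. The observed labels $y_i$ are class labels, and at most $\rho n_\ell$ of those in cluster $\ell$ are wrong.

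Each crop has a fixed positive $\tilde x_i$ with $\|\tilde x_i-x_i^\circ\|\le\varepsilon$. Let $X,\tilde X,X^\circ$ denote the lists $(x_i),(\tilde x_i),(x_i^\circ)$, and let $\mathbf C$ have rows $c_\ell^\top$. A number *rounds to* a class label if that label is the unique nearest one.

The network is $f(W,x)=v^\top\phi(Wx)$ with $W\in\mathbb R^{k\times d}$. Half the entries of the fixed vector $v$ equal $1/\sqrt k$, and the others equal $-1/\sqrt k$. Gradients are always taken in $W$. Given weights $\alpha_t\in[0,1]$, SLR iterates

$$
\bar y_i^t=(1-\alpha_t)y_i+\alpha_tf(W_t,\tilde x_i),\qquad
W_{t+1}=W_t-\eta\sum_{i=1}^n\big(f(W_t,x_i)-\bar y_i^t\big)\nabla f(W_t,x_i). \tag{1}
$$

**Assumption 1.** We have $|\phi'|,|\phi''|\le\Gamma$ for some $\Gamma\ge1$. The entries of $W_0$ are i.i.d. $\mathcal N(0,1)$, independent of the data.

**Assumption 2.** With $\omega\sim\mathcal N(0,I_d)$, the matrix $\Sigma=(\mathbf C\mathbf C^\top)\odot\mathbb E[\phi'(\mathbf C\omega)\phi'(\mathbf C\omega)^\top]$ has smallest eigenvalue $\lambda>0$.

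We do not need the further assumptions of [1] on $\phi(0)$, on the distances between centers, or on the variation of $\alpha_t$.

**Gradient Analysis.** Let $m_\ell$ be the mean observed label in cluster $\ell$, and let $p_\ell=n_\ell/n$. Define

$$
F(W)=\frac12\sum_{\ell=1}^Kp_\ell\big(f(W,c_\ell)-m_\ell\big)^2,\qquad\text{so that}\qquad
\nabla F(W)=\frac1n\sum_{i=1}^n\big(f(W,x_i^\circ)-y_i\big)\nabla f(W,x_i^\circ).
$$

At step $j$, abbreviate $f(x)=f(W_j,x)$. Then

$$
f(x_i)-\bar y_i^j=(1-\alpha_j)\big(f(x_i^\circ)-y_i+s_i\big),\qquad
s_i=f(x_i)-f(x_i^\circ)+\frac{\alpha_j}{1-\alpha_j}\big(f(x_i)-f(\tilde x_i)\big).
$$

If $\tilde X=X$, the last term is read as zero. Otherwise we require $\alpha_j<1$. Substituting into (1) gives the exact identity

$$
W_{j+1}=W_j-h_j\big(\nabla F(W_j)+E_j\big),\qquad h_j=\eta n(1-\alpha_j), \tag{2}
$$

where

$$
E_j=\frac1n\sum_i\big(f(x_i^\circ)-y_i\big)\big(\nabla f(x_i)-\nabla f(x_i^\circ)\big)+\frac1n\sum_is_i\nabla f(x_i). \tag{3}
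$$

Every term of $E_j$ contains a difference between two points of the same cluster, so $E_j$ is small when $\varepsilon$ is. The next theorem handles any iteration of the form (2).

**Theorem 1.** Let $F\ge0$ be differentiable, let $0<\mu\le\beta$, and let $\mathcal B=\{W:\|W-W_0\|_F\le R\}$. Suppose that for all $W\in\mathcal B$ and all $W'$,

$$
\|\nabla F(W)\|_F^2\ge2\mu F(W),\qquad
F(W')\le F(W)+\langle\nabla F(W),W'-W\rangle+\beta\|W'-W\|_F^2. \tag{4}
$$

For $j<t$ let $W_{j+1}=W_j-h_j(\nabla F(W_j)+E_j)$, where $0\le h_j\le1/(2\beta)$, and $\|E_j\|_F\le\Delta$ whenever $W_j\in\mathcal B$. Put $T=\sum_{j<t}h_j$ and $r_j=\sqrt{2F(W_j)}$. If

$$
2r_0/\sqrt\mu+(3T+2/\mu)\Delta\le R, \tag{5}
$$

then $W_0,\dots,W_t\in\mathcal B$ and $r_t\le e^{-\mu T/2}r_0+\Delta/\sqrt\mu$.

The proof is in Appendix B. The theorem explains why there is a window of good stopping times: $T$ must be large enough to reduce the loss, and small enough that the accumulated error $T\Delta$ stays below the radius.

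## 3 Label Recovery by Self-Labeling Refinery

### 3.1 Recovery Guarantee

The schedule enters only through the total step length $T_t$ and an amplification factor $\kappa_t$:

$$
T_t=\eta n\sum_{j<t}(1-\alpha_j),\qquad
\kappa_t=\begin{cases}1,&\tilde X=X,\\ \max_{j<t}(1-\alpha_j)^{-1},&\text{otherwise.}\end{cases}
$$

Let $M=\Gamma^3K\sqrt{\log K}/\lambda$.

**Theorem 2.** There is a constant $b$, depending only on $c_{\rm low}$, with the following property. Consider a $(\rho,\varepsilon,\delta)$-corrupted dataset under Assumptions 1 and 2, and suppose

$$
k\ge\frac{b\,\Gamma^4K^2\log K}{\lambda^2},\qquad \eta\le\frac{K}{2c_{\rm up}n\Gamma^2\|\mathbf C\|^2}.
$$

With probability at least $1-K^{-100}-Ke^{-100d}$, the following holds for every schedule and every $t$ such that

$$
\frac{bK}{\lambda}\log\frac{\Gamma K}{\rho}\ \le\ T_t\ \le\ \frac1{b\,\Gamma^2\kappa_t\varepsilon}. \tag{6}
$$

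Put $\zeta_2=3\rho+b\kappa_t\varepsilon M$ and $\zeta_\infty=3\rho+b\varepsilon\big(\kappa_t\sqrt K M+\Gamma\sqrt d\big)$.

**(1)** The refined labels satisfy
$$\|\bar y^t-y^*\|_n\le(1-\alpha_t)\|y-y^*\|_n+\alpha_t\zeta_2 .$$
If $\zeta_\infty\le\delta/8$ and $1-\alpha_t\le3\delta/16$, every $\bar y_i^t$ rounds to $y_i^*$.

**(2)** The network satisfies $\|f(W_t,X)-y^*\|_n\le\zeta_2$. For every $\ell$ and every $x$ with $\|x-c_\ell\|\le\varepsilon$,
$$|f(W_t,x)-y^*(c_\ell)|\le\zeta_\infty .$$
In particular, $f(W_t,x)$ rounds to $y^*(c_\ell)$ if $\zeta_\infty<\delta/2$.

Appendix C contains the roadmap and the proof. For $\varepsilon=0$, the window (6) has no upper end. The width scales as $\lambda^{-2}$, compared with $\|\mathbf C\|^4\lambda^{-4}$ in [1], and depends on none of $n,d,\rho$ or the schedule.

### 3.2 Relation to the Original Statement

We now state [1, Theorem 2] in our notation. Let $\alpha_{\max}=\max_{1\le j\le t_0}\alpha_j$. Let $\psi'\ge1$ be the parameter of [1] that measures the variation of the schedule; it can be taken to be $1$ for a constant schedule. For constants $C_2,\dots,C_6$, put

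$$
\xi=\log\frac{\Gamma\sqrt{n\log K}}{\rho},\qquad
t_0=\frac{C_4K}{\eta n\lambda}\log\frac{\Gamma\sqrt{n\log K}}{(1-\alpha_{\max})\rho},\qquad
\zeta=4\rho+C_5\varepsilon\psi'\xi M.
$$

The hypotheses are

$$
\varepsilon\le C_2\min\Big\{\frac{\lambda}{K\Gamma^2\xi^6},\frac{\rho}{\alpha_{\max}}\Big\},\qquad
k\ge\frac{C_3K^2\Gamma^{10}\xi^6\|\mathbf C\|^4}{\alpha_{\max}^2\lambda^4},\qquad
\eta\le\frac{K}{2c_{\rm up}n\Gamma^2\|\mathbf C\|^2}, \tag{H1}
$$

$$
\rho\le\frac\delta{32},\qquad
\varepsilon\le C_6\delta\min\Big\{\frac{\lambda^2}{\psi'\Gamma^5K^2\xi^3},\frac1{\Gamma\sqrt d}\Big\}. \tag{H2}
$$

Under (H1), the claim is that with probability at least $1-3K^{-100}-Ke^{-100d}$, for $t\ge t_0$:

- **(C1)** $\|f(W_t,X)-y^*\|_n\le\zeta$ and $\|\bar y^t-y^*\|_n\le(1-\alpha_t)\|y-y^*\|_n+\alpha_t\zeta$.
- **(C2)** Under (H2), $f(W_t,x)$ rounds to $y^*(c_\ell)$ whenever $\|x-c_\ell\|\le\varepsilon$.
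- **(C3)** Under (H2), if $1-\alpha_t\le3\delta/4$, every $\bar y_i^t$ rounds to $y_i^*$.

**Corollary 1.** Replace $3\delta/4$ by $3\delta/16$ in (C3). Then, under (H1), conclusions (C1)–(C3) hold with the stated probability in each of the following senses.

**(a)** For an arbitrary schedule, with constants depending only on $c_{\rm low}$, they hold whenever
$$t_*\le\sum_{j<t}(1-\alpha_j)\le(2+\xi^5)t_*,\qquad t_*=\frac{C_4K\xi}{\eta n\lambda}\le t_0,$$
provided $\varepsilon$ is replaced by $\kappa_t\varepsilon$ in (H1), (H2) and $\zeta$.

**(b)** If all $\alpha_j\le1-\theta$ for a fixed $\theta>0$, they hold for $t_0\le t\le(2+\xi^5)t_0$, with (H1), (H2), $\zeta$ and $t_0$ unchanged. The constants depend only on $c_{\rm low}$ and $\theta$.

The argument in the appendix of [1] takes $\tilde X=X$, where $\kappa_t=1$, and combines estimates that apply together only at $t=t_0$. Corollary 1 covers arbitrary positives and a range of times. Part (a) differs from the printed claim in four ways, each of which is needed.

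**Proposition 1.** Fix any positive constants $C_2,\dots,C_6$. For each item below, there is an instance satisfying all hypotheses of [1, Theorem 2] on which the stated failure has probability greater than $1/2$.

- **(a)** *Steps must be weighted by $1-\alpha_j$.* With $\tilde X=X$ and $\alpha_j$ near $1$, (C1) fails at $t=\lceil t_0\rceil$.
- **(b)** *Training must stop.* With $\tilde X=X$ and $\alpha_j=1/2$, (C1) fails at every sufficiently large $t$.
- **(c)** *The threshold must be lowered.* With $1-\alpha_j=\delta/4$, (C3) fails at every $t$.
- **(d)** *The factor $\kappa_t$ cannot be dropped.* With $\tilde X\ne X$ and $\alpha_j$ near $1$, (C1) fails at every $t$.

Both results are proved in Appendix D.

**Limitation Discussion.** We do not claim that the upper end of (6) or the constant $3/16$ is optimal. Like [1, Theorem 2], our result concerns the quadratic loss and the linear rule (1). For $\tilde X=X$, this rule is ordinary gradient descent with a rescaled step, so its robustness comes from early stopping. The separate generalization bound [1, Theorem 1] is not treated here.

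## 4 Conclusion

SLR is inexact gradient descent on a fixed loss over the cluster centers. This identity reduces label recovery to one descent inequality and standard estimates at initialization. It also shows how the mixing weights affect the training time and the error.

## A Structure of This Document

Appendices B and C together form the complete proof of Theorem 2. Appendix D converts it to the parameters of [1] and gives the counterexamples. Throughout, $\lesssim$ hides a factor depending only on $c_{\rm low}$.

## B Proof of the Result in Section 2

*Proof of Theorem 1.* Suppose $W_j\in\mathcal B$, and put $g_j=\|\nabla F(W_j)\|_F$. By (4) and $2\beta h_j\le1$,

$$
r_{j+1}^2\le r_j^2-2h_j\langle\nabla F(W_j),\nabla F(W_j)+E_j\rangle+h_j\|\nabla F(W_j)+E_j\|_F^2
\le r_j^2-h_jg_j^2+h_j\Delta^2. \tag{7}
$$

**Step 1. The iterates stay in $\mathcal B$.** Let $V_j=\sqrt{r_j^2+\Delta^2/\mu}$ and $q_j=\sqrt{g_j^2+\Delta^2}$. The first inequality in (4) gives $q_j\ge\sqrt\mu V_j\ge\Delta$. If $V_j>0$, then

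$$
V_{j+1}-V_j\le\frac{V_{j+1}^2-V_j^2}{2V_j}
\overset{①}{\le}h_j\frac{2\Delta^2-q_j^2}{2V_j}
\overset{②}{\le}h_j\sqrt\mu\Big(\Delta-\frac{q_j}2\Big),
$$

where ① is (7), and ② uses $\Delta/V_j\le\sqrt\mu\le q_j/V_j$. Therefore

$$
\|W_{j+1}-W_j\|_F\le h_j(q_j+\Delta)\le\frac2{\sqrt\mu}(V_j-V_{j+1})+3h_j\Delta .
$$

This also holds if $V_j=0$, because then $\Delta=0$, the point $W_j$ minimizes $F$, and $W_{j+1}=W_j$.

If $W_0,\dots,W_j\in\mathcal B$, summing gives $\|W_{j+1}-W_0\|_F\le2V_0/\sqrt\mu+3T\Delta$. This is at most $R$ by (5), since $V_0\le r_0+\Delta/\sqrt\mu$. Induction completes the step.

**Step 2. The loss decreases to its floor.** From (7) and $g_j^2\ge\mu r_j^2$,

$$
r_{j+1}^2-\Delta^2/\mu\le(1-h_j\mu)(r_j^2-\Delta^2/\mu).
$$

Since $0\le1-h_j\mu\le e^{-h_j\mu}$, we obtain $r_t^2\le e^{-\mu T}r_0^2+\Delta^2/\mu$. ∎

## C Proof of the Result in Section 3.1

### C.1 Preliminaries

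Write $\|Y\|_{\psi_2}=\inf\{s>0:\mathbb Ee^{Y^2/s^2}\le2\}$. We use four facts from [9], in which $C$ is an absolute constant.

- **(P1)** An average of $k$ independent variables in $[-a,a]$ differs from its mean by more than $s$ with probability at most $2e^{-ks^2/(2a^2)}$ (Theorem 2.2.6).
- **(P2)** For independent $Y_j$ and a unit vector $v$, $\|\sum_jv_j(Y_j-\mathbb EY_j)\|_{\psi_2}\le C\max_j\|Y_j\|_{\psi_2}$ (Proposition 2.6.1 and Lemma 2.6.8).
- **(P3)** $\|W_0\|\le C(\sqrt k+\sqrt d)$ with probability at least $1-2e^{-k}$ (Theorem 4.4.5).
- **(P4)** Suppose a continuous process on a ball of radius $\varepsilon$ in $\mathbb R^d$ satisfies $\|Z(x)-Z(x')\|_{\psi_2}\le L\|x-x'\|$. Then $\sup_{x,x'}|Z(x)-Z(x')|\le CL\varepsilon(\sqrt d+s)$ with probability at least $1-2e^{-s^2}$ (Dudley's inequality, Theorem 8.1.6, with Corollary 4.2.13).

Note that $c_{\rm low}\le1\le c_{\rm up}$ and $\|\mathbf C\|\ge1$. Also $\lambda\le\Gamma^2$, because the diagonal entries of $\Sigma$ are at most $\Gamma^2$. For a large absolute constant $C_0$, set

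$$
B=C_0\Gamma\sqrt{\log K},\qquad \mu=\frac{c_{\rm low}\lambda}{8K},\qquad
\beta=\frac{c_{\rm up}\Gamma^2\|\mathbf C\|^2}{K},\qquad R=\frac{4B}{\sqrt\mu},
$$

and let $\mathcal B$ be the ball of Theorem 1. Then $\mu\le\min\{\beta,\Gamma^2\}$. For large $b$, the width assumption gives $k\ge4\Gamma^2R^2/\mu$. Hence

$$
\frac{\Gamma R}{\sqrt k}\le\frac{\sqrt\mu}2,\qquad R\le\sqrt k,\qquad B\le R\min\{\Gamma,\sqrt\beta\}. \tag{8}
$$

### C.2 Proof Roadmap and Auxiliary Lemmas

Lemma 1 contains all the probability. Lemma 2 is deterministic: it verifies the hypotheses of Theorem 1 and shows that the network varies little within a cluster. Theorem 2 then follows from the triangle inequality.

Write $Z(x)=f(W_0,x)$, and let $X'=(x_i')$ stand for either $X$ or $\tilde X$.

**Lemma 1** (Initialization). With probability at least $1-K^{-100}-Ke^{-100d}$, all of the following hold.

- **(a)** The Gram matrix $G$ of $\nabla f(W_0,c_1),\dots,\nabla f(W_0,c_K)$ satisfies $G\succeq(\lambda/2)I$.
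- **(b)** $\|Z(X^\circ)\|_n+1\le B$ and $\|Z(X')-Z(X^\circ)\|_n\le\varepsilon B$.
- **(c)** $\frac1n\sum_i\|W_0(x_i'-x_i^\circ)\|^2\le4k\varepsilon^2$ and $\|W_0\|\lesssim\sqrt k+\sqrt d$.
- **(d)** $|Z(x)-Z(c_\ell)|\lesssim\varepsilon\Gamma\sqrt d$ for all $\ell$ and all $x$ with $\|x-c_\ell\|\le\varepsilon$.

**Lemma 2** (Estimates on the ball). On the event of Lemma 1:

- **(i)** $F$ satisfies (4).
- **(ii)** For $W\in\mathcal B$, we have $\|f(W,X')-f(W,X^\circ)\|_n\le5\varepsilon\Gamma R$. Moreover, $|f(W,x)-f(W,c_\ell)|\lesssim\varepsilon\Gamma(R+\sqrt d)$ whenever $\|x-c_\ell\|\le\varepsilon$.
- **(iii)** If $j<t$ and $W_j\in\mathcal B$, then $\|E_j\|_F\le\Delta:=18\kappa_t\varepsilon\Gamma^2R$.

### C.3 Proof of Theorem 2

Work on the event of Lemma 1, which does not involve the schedule or $t$.

**Step 1. Fit at the centers.** We apply Theorem 1 to (2). The step-size assumption gives $h_j\le\eta n\le1/(2\beta)$. Lemma 1(b) and $|m_\ell|\le1$ give $r_0\le B$.

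The lower bound in (6) reads $\mu T_t\ge(bc_{\rm low}/8)\log(\Gamma K/\rho)$, and $\Gamma K/\rho\ge2$. For large $b$ it therefore implies
$$T_t\ge1/\mu,\qquad e^{-\mu T_t/2}B\le\rho\sqrt{c_{\rm low}/K}.$$
The upper bound in (6) implies $5T_t\Delta\le90R/b\le R/2$. Since $2r_0/\sqrt\mu\le R/2$, condition (5) holds. Thus $W_t\in\mathcal B$ and

$$
r_t\le\rho\sqrt{c_{\rm low}/K}+\Delta/\sqrt\mu .
$$

We also have $\Gamma R\le\Gamma^2R/\sqrt\mu=4\Gamma^2B/\mu\lesssim M$, and so $\Delta/\sqrt\mu\lesssim\kappa_t\varepsilon M$.

**Step 2. Network predictions.** At most a fraction $\rho$ of the labels in each cluster are wrong, each by at most $2$. Hence $|m_\ell-y^*(c_\ell)|\le2\rho$. By Lemma 2(ii) and Step 1, for large $b$,

$$
\|f(W_t,X')-y^*\|_n\le5\varepsilon\Gamma R+r_t+2\rho\le\zeta_2 .
$$

Since $p_\ell\ge c_{\rm low}/K$, for $\|x-c_\ell\|\le\varepsilon$ we likewise get

$$
|f(W_t,x)-y^*(c_\ell)|\le|f(W_t,x)-f(W_t,c_\ell)|+r_t\sqrt{K/c_{\rm low}}+2\rho\le\zeta_\infty .
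$$

This proves (2).

**Step 3. Refined labels.** We have
$$\bar y^t-y^*=(1-\alpha_t)(y-y^*)+\alpha_t\big(f(W_t,\tilde X)-y^*\big).$$
Step 2 with $X'=\tilde X$ gives the norm bound in (1). It also gives $|\bar y_i^t-y_i^*|\le2(1-\alpha_t)+\alpha_t\zeta_\infty$. This is less than $\delta/2$ when $\zeta_\infty\le\delta/8$ and $1-\alpha_t\le3\delta/16$. ∎

### C.4 Proofs of the Auxiliary Lemmas

*Proof of Lemma 1.* Let $\omega_1,\dots,\omega_k$ be the rows of $W_0$.

(a) The entry $G_{\ell\ell'}$ is the average over $j$ of $\langle c_\ell,c_{\ell'}\rangle\phi'(\omega_j^\top c_\ell)\phi'(\omega_j^\top c_{\ell'})$. These terms lie in $[-\Gamma^2,\Gamma^2]$ and have mean $\Sigma_{\ell\ell'}$. By (P1), all entries of $G-\Sigma$ are at most $\lambda/(2K)$ in absolute value, except with probability $2K^2e^{-k\lambda^2/(8K^2\Gamma^4)}$. In that case $\|G-\Sigma\|\le\lambda/2$.

(b) The variables $Y_j=\phi(\omega_j^\top x)-\phi(\omega_j^\top x')$ are i.i.d., and $|Y_j|\le\Gamma|\omega_j^\top(x-x')|$. Since $\sum_jv_j=0$, we have $Z(0)=0$ and $Z(x)-Z(x')=\sum_jv_j(Y_j-\mathbb EY_j)$. So (P2) gives, for an absolute constant $C_1$,

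$$
\|Z(x)-Z(x')\|_{\psi_2}\le C_1\Gamma\|x-x'\|. \tag{9}
$$

If a random vector $U\in\mathbb R^n$ has $\|U_i\|_{\psi_2}\le s$ for all $i$, Jensen's inequality gives $\mathbb Ee^{\|U\|_n^2/s^2}\le2$. No independence is needed. By Markov's inequality, $\|U\|_n\le s\sqrt{104\log K}$ except with probability $2K^{-104}$. Apply this to $Z(X^\circ)$ with $s=C_1\Gamma$, and to $Z(X')-Z(X^\circ)$ with $s=C_1\Gamma\varepsilon$.

(c) The first bound is trivial for $\varepsilon=0$. Otherwise, for $\|z\|\le\varepsilon$,
$$\mathbb Ee^{\|W_0z\|^2/(4\varepsilon^2)}\le\mathbb Ee^{\chi_k^2/4}=2^{k/2}.$$
Jensen's and Markov's inequalities give the first bound except with probability $2^{k/2}e^{-k}\le e^{-k/2}$. The second bound is (P3).

(d) Apply (P4) and (9) to each of the $K$ balls, with $s=11\sqrt d$. The total failure probability is at most $Ke^{-100d}$.

Parts (a)–(c) involve seven events. For large $b$, each fails with probability at most $K^{-103}$, and $7K^{-103}\le K^{-100}$. ∎

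*Proof of Lemma 2.* The gradient is $\nabla f(W,x)=\operatorname{diag}(v)\phi'(Wx)x^\top$. For every unit vector $c$, this gives

$$
\|\nabla f(W,c)\|_F\le\Gamma,\qquad
\|\nabla f(W,c)-\nabla f(W',c)\|_F\le\frac\Gamma{\sqrt k}\|W-W'\|_F. \tag{10}
$$

Adding and subtracting $\operatorname{diag}(v)\phi'(Wx)c^\top$ gives, for every $x$,

$$
\|\nabla f(W,x)-\nabla f(W,c)\|_F\le\Gamma\|x-c\|+\frac\Gamma{\sqrt k}\|W(x-c)\|. \tag{11}
$$

(i) Let $u(W)\in\mathbb R^K$ have entries $\sqrt{p_\ell}\,(f(W,c_\ell)-m_\ell)$, and let $J(W)$ be its Jacobian. Then $F=\frac12\|u\|^2$ and $\nabla F=J^\top u$.

For $z\in\mathbb R^K$ we have $J(W)^\top z=N\mathbf C$, where the $\ell$-th column of $N$ is $z_\ell\sqrt{p_\ell}\operatorname{diag}(v)\phi'(Wc_\ell)$. Since $\|N\|_F\le\Gamma\sqrt{c_{\rm up}/K}\,\|z\|$, we get $\|J(W)\|\le\sqrt\beta$ for all $W$. By (10) and $\sum_\ell p_\ell=1$,
$$\|J(W)-J(W')\|\le\frac\Gamma{\sqrt k}\|W-W'\|_F .$$

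Lemma 1(a) and $p_\ell\ge c_{\rm low}/K$ give $\|J(W_0)^\top z\|_F\ge2\sqrt\mu\|z\|$. By (8), it follows that $\|J(W)^\top z\|_F\ge\sqrt\mu\|z\|$ for $W\in\mathcal B$. Taking $z=u(W)$ proves the first inequality in (4).

For $W\in\mathcal B$, we have $\|u(W)\|\le B+\sqrt\beta R\le2\sqrt\beta R$. Hence, for every $W'$,

$$
\begin{aligned}
\|\nabla F(W')-\nabla F(W)\|_F
&\le\|J(W')\|\,\|u(W')-u(W)\|+\|J(W')-J(W)\|\,\|u(W)\|\\
&\le\Big(\beta+\frac{2\sqrt\beta\,\Gamma R}{\sqrt k}\Big)\|W'-W\|_F
\le2\beta\|W'-W\|_F,
\end{aligned}
$$

where the last step uses (8) and $\mu\le\beta$. Integrating along the segment from $W$ proves the second inequality in (4).

(ii) For a center $c$ and $\|x-c\|\le\varepsilon$, put $a(x,c)=2\varepsilon+\|W_0(x-c)\|/\sqrt k$. By (11) and $R\le\sqrt k$,

$$
\|\nabla f(W,x)-\nabla f(W,c)\|_F\le\Gamma a(x,c)\qquad\text{for all }W\in\mathcal B. \tag{12}
$$

Integrating from $W_0$ to $W$ yields

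$$
|f(W,x)-f(W,c)|\le|Z(x)-Z(c)|+\Gamma R\,a(x,c).
$$

Lemma 1(c) gives $\|a(X',X^\circ)\|_n\le4\varepsilon$ and $a(x,c)\lesssim\varepsilon(1+\sqrt{d/k})$. The first claim now follows from Lemma 1(b) and $B\le\Gamma R$. The second follows from Lemma 1(d) and $R\le\sqrt k$.

(iii) By Lemma 1(b) and (10), $\|f(W_j,X^\circ)-y\|_n\le B+\Gamma R\le2\Gamma R$. By (ii), $\|s\|_n\le10\kappa_t\varepsilon\Gamma R$, since $1+2\alpha_j/(1-\alpha_j)\le2/(1-\alpha_j)$. Apply the Cauchy–Schwarz inequality to the two sums in (3), using (12) and (10):

$$
\|E_j\|_F\le2\Gamma R\cdot4\Gamma\varepsilon+10\kappa_t\varepsilon\Gamma R\cdot\Gamma\le\Delta .\qquad∎
$$

## D Proofs of the Results in Section 3.2

### D.1 Proof of Corollary 1

Since $n\ge K\ge2$ and $K\log K\ge K^{2/5}$, we have $\xi\ge\frac15\log(\Gamma K/\rho)\ge\frac15\log2$. Together with $\lambda\le\Gamma^2$, $\|\mathbf C\|\ge1$ and $\alpha_{\max}\le1$, this shows that (H1) implies the width condition of Theorem 2 when $C_3$ is large.

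(a) Here $C_4K\xi/\lambda\le T_t\le(2+\xi^5)C_4K\xi/\lambda$. Taking $C_4=5b$ gives the lower bound in (6). By (H1),
$$T_t\Gamma^2\kappa_t\varepsilon\le C_2C_4(1+2\xi^{-5}),$$
so a small $C_2$ gives the upper bound. For large $C_5$ we have $\zeta_2\le\zeta$, which proves (C1).

Under (H2), $\varepsilon\Gamma\sqrt d\le C_6\delta$ and

$$
\kappa_t\varepsilon\sqrt KM\le C_6\delta\,\frac{\lambda}{\Gamma^2}\sqrt{\frac{\log K}{K}}\;\xi^{-3}\lesssim C_6\delta .
$$

For small $C_6$, this gives $\zeta_\infty\le3\delta/32+\delta/32=\delta/8$. Theorem 2 now yields (C2) and the amended (C3).

(b) Here $\kappa_t\le1/\theta$ and $\theta\eta nt\le T_t\le\eta nt$. The logarithm in $t_0$ lies between $\xi$ and $\xi+\log(1/\theta)$. Each estimate in (a) therefore changes by a factor depending only on $\theta$. Take $C_4=5b/\theta$ and choose the other constants as before. ∎

### D.2 Proof of Proposition 1

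Take $\phi(z)=z$, $K=2$, $n=64$ and $d=66$. The centers are $c_1=e_1$ and $c_2=e_2$, with true labels $-1$ and $1$. Each has 32 crops, exactly one of which is mislabeled. Thus
$$\rho=\tfrac1{32},\qquad\delta=2,\qquad m_1=-\tfrac{15}{16},\qquad\Gamma=\lambda=\|\mathbf C\|=c_{\rm low}=c_{\rm up}=1 .$$

Use $\eta=1/n$ and a constant schedule $\alpha\in(0,1)$. The schedule conditions of [1] then hold with $\psi'=1$. Take $k$ large and $\varepsilon>0$ small, so that (H1) and (H2) hold and $\zeta\le1/6$.

With $w_t=W_t^\top v$, we have $f(W_t,x)=\langle w_t,x\rangle$ and $w_0\sim\mathcal N(0,I_d)$. The iteration becomes

$$
w_{t+1}=w_t-\frac1n\sum_i\big(\langle w_t,x_i\rangle-\bar y_i^t\big)x_i .
$$

When $X=X^\circ$, (C1) forces $|w_{t,1}+1|\le\sqrt2\,\zeta<1/4$. A Gaussian variable of variance at least $1/3$ lies in a given interval of length $1/2$ with probability less than $1/2$.

(a) Let $X=\tilde X=X^\circ$. Then

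$$
w_{t,1}=m_1+\Big(\frac{1+\alpha}2\Big)^t(w_{0,1}-m_1). \tag{13}
$$

As $\alpha\to1$, we have $t_0=O\big(\log\frac1{1-\alpha}\big)$. So the variance of $w_{\lceil t_0\rceil,1}$ tends to $1$, and (C1) fails.

(b) Let $\alpha=1/2$ and $x_i=\tilde x_i=\cos(\varepsilon)x_i^\circ+\sin(\varepsilon)e_{i+2}$. The Gram matrix $H$ of the crops satisfies $0\prec H\preceq nI$. Each step multiplies $f(W_t,X)-y$ by $I-H/(2n)$, so $f(W_t,X)\to y$ for every $W_0$. But $\|y-y^*\|_n=2\sqrt\rho>1/6\ge\zeta$.

(c) Let $X=\tilde X=X^\circ$ and $\alpha=1/2$, so that $1-\alpha=\delta/4$. With probability greater than $1/2$, we have $w_{0,1}>-1$. Then (13) gives $w_{t,1}>-1$ for all $t$. The mislabeled crop of $c_1$ has refined label $(1+w_{t,1})/2>0$, which rounds to the wrong class.

(d) Let $X=X^\circ$, $\tilde x_i=\cos(\varepsilon)x_i^\circ+\sin(\varepsilon)e_3$ and $\alpha=1-\sin\varepsilon$. The coordinate $w_{t,3}$ never changes. Solving the recursion for the first coordinate gives

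$$
w_{t,1}=a^tw_{0,1}+(1-a^t)\,\sigma\,w_{0,3}+\text{(a deterministic term)},\qquad
a=\frac{1+\alpha\cos\varepsilon}2,\quad \sigma=\frac{\alpha\sin\varepsilon}{1-\alpha\cos\varepsilon}.
$$

The variance is $a^{2t}+(1-a^t)^2\sigma^2\ge\sigma^2/(1+\sigma^2)$. Since $\sigma\to1$ as $\varepsilon\to0$, for small $\varepsilon$ this exceeds $1/3$ at every $t$, and (C1) fails. ∎
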